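# A Short Proof of the Unified Distribution Theory for Parametric and Non-Parametric Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2016) showed that studentized linear functions of least squares estimates are asymptotically normal under moment conditions, whether the number of regressors is fixed or growing. This paper gives a short proof of his theorem in full generality. One finite-sample inequality, valid for any orthogonal projection, controls both the linearization error of the estimator and the error in its sandwich covariance matrix. As a result, no spectral-norm convergence rate is needed for any random matrix. It is enough that the smallest eigenvalue of the design matrix stays away from zero, which we prove directly.

## 1 Introduction

This paper gives a new proof of the main result of Hansen (2016), his Theorems 6, 7 and 8. The result is that a fixed number of linear functions of the least squares coefficients are asymptotically standard normal when normalized by their true or estimated covariance matrix. The regressors and the conditional variance may be unbounded, the number of regressors \(K\) may or may not grow, and the approximation error need not vanish.

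The only proof we know at this level of generality is Hansen's. It derives a spectral-norm rate for the sample design matrix from the inequalities of Rudelson (1999) and Oliveira (2010), by way of Belloni et al. (2015). It transfers this rate to the inverse, and bounds two further weighted \(K\times K\) sample matrices by separate trimming arguments. It then expands the estimator and the sandwich matrix separately, term by term.

We work in \(\mathbb R^n\) instead. The estimator is a weighted sum of the errors, and so is its linear approximation. Both weight vectors lie in the column space of the regressors. That fact alone gives an inequality (Theorem 1) which disposes of every remainder at once. Its right-hand side is bounded by two second-moment calculations. The matrix rate, its transfer to the inverse, the two weighted matrices and the expansion of the sandwich all drop out. Beyond textbook probability and linear algebra, we quote only the Golden–Thompson trace inequality.

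The argument owes several ideas to earlier work. From Hansen (2016) we keep the three-part check of the Lindeberg condition, the bounds in parts 1 and 3 of Lemma 1, and the use of the Frobenius norm for large regressors. All are proved here. The exponential step in Theorem 2 is the method of Ahlswede and Winter (2002). Our two weight vectors are the sample and population sieve Riesz representers, as in Chen, Liao and Sun (2014), and remainders of product form are familiar from Newey and Robins (2018). The use of leverages to study least squares and its sandwich variance goes back to Huber (1973) and Chesher and Jewitt (1987). See also Cattaneo, Jansson and Newey (2018), who assume bounded conditional moments and a vanishing approximation error.

Other related results do not cover Hansen's theorem. Newey (1997), Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015) use bounded or trimmed regressors and bounded conditional variances. Kuchibhotla, Rinaldo and Wasserman (2020) and Chang, Kuchibhotla and Rinaldo (2023) obtain Berry–Esseen bounds, but require the \(L^4\) and \(L^2\) norms of all linear combinations of the regressors to be comparable.

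Throughout, \(\|\cdot\|\) is the Euclidean or spectral norm, \(\|\cdot\|_F\) the Frobenius norm, and \(\|\cdot\|_p\) the \(L^p\) norm. Matrix square roots are symmetric. Exponents involving an infinite \(p\) or \(q\) are read as limits.

## 2 Least Squares Regression

The observations \((y_i,z_i)\), \(i\le n\), are iid, and \(Z=(z_1,\dots,z_n)\). Write
\[
g(z)=\mathbb E(y_i\mid z_i=z),\qquad e_i=y_i-g(z_i),\qquad \sigma_i^2=\mathbb E(e_i^2\mid z_i).
\]
The regressor \(x_{Ki}=x_K(z_i)\) has dimension \(K=K(n)\), and \(Q_K=\mathbb E x_{Ki}x_{Ki}'\) is nonsingular. Set
\[
\beta_K=Q_K^{-1}\mathbb E x_{Ki}y_i,\qquad r_K(z)=g(z)-x_K(z)'\beta_K,\qquad r_i=r_K(z_i),\qquad \varepsilon_i=e_i+r_i .
\]
Let \(\hat\beta_K\) be the least squares coefficient, \(\hat\varepsilon_i\) the residuals, and \(\hat Q_K=n^{-1}\sum_i x_{Ki}x_{Ki}'\).

The target is \(\theta=a(g)\in\mathbb R^d\), where \(a\) is linear and \(d\) is fixed. Define the \(K\times d\) matrix \(a_K\) by \(a(x_K'\beta)=a_K'\beta\), and let \(\hat\theta_K=a_K'\hat\beta_K\). By linearity,
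\[
\hat\theta_K-\theta+a(r_K)=a_K'(\hat\beta_K-\beta_K). \tag{1}
\]
The asymptotic covariance matrix and its sandwich estimate are
\[
V=a_K'Q_K^{-1}\,\mathbb E\big(x_{Ki}x_{Ki}'\varepsilon_i^2\big)\,Q_K^{-1}a_K,\qquad
\hat V=a_K'\hat Q_K^{-1}\Big(\frac1n\sum_i x_{Ki}x_{Ki}'\hat\varepsilon_i^2\Big)\hat Q_K^{-1}a_K .
\]

We normalize by setting
\[
x_i=Q_K^{-1/2}x_{Ki},\qquad A=Q_K^{-1/2}a_KV^{-1/2},\qquad u_i=A'x_i\varepsilon_i .
\]
Then \(\mathbb Ex_ix_i'=I_K\), \(\mathbb Ex_ir_i=0\), \(\mathbb Eu_i=0\) and \(\mathbb Eu_iu_i'=I_d\).

Let \(X\) have rows \(x_i'\), and let \(M=X'X/n\). When \(M\) is nonsingular, let \(P=X(X'X)^{-1}X'\), with diagonal entries \(h_i\in[0,1]\). In vector notation \(\hat\varepsilon=\varepsilon-P\varepsilon\). Define the \(n\times d\) matrices
\[
W=\frac{XA}{\sqrt n},\qquad \hat W=\frac{XM^{-1}A}{\sqrt n},\qquad U=\operatorname{diag}(\varepsilon)W,\qquad \hat U=\operatorname{diag}(\hat\varepsilon)\hat W .
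\]
Since \(V^{-1/2}a_K'\hat Q_K^{-1}x_{Ki}=A'M^{-1}x_i\),
\[
\sqrt n\,V^{-1/2}a_K'(\hat\beta_K-\beta_K)=\hat W'\varepsilon,\qquad V^{-1/2}\hat VV^{-1/2}=\hat U'\hat U. \tag{2}
\]
The same expressions without hats are sums of iid terms:
\[
W'\varepsilon=\frac1{\sqrt n}\sum_i u_i,\qquad U'U=\frac1n\sum_i u_iu_i' .
\]
The problem is therefore to remove the hats in (2).

## 3 Projection and Eigenvalue Bounds

Our first result removes the hats from both expressions together. It holds for every \(n\).

**Theorem 1.** *Suppose \(M\) is nonsingular. Let \(w,\hat w\) be functions of \(Z\) with values in the range of \(P\). Set \(\bar\sigma=\max_i\sigma_i\) and*
\[
\Lambda=\|\hat w-w\|^2+\sum_i h_iw_i^2,\qquad \Gamma=\bar\sigma^2+\|Pr\|^2+\sum_i h_ir_i^2 .
\]
*Then*
\[
\mathbb E\Big[(\hat w'\varepsilon-w'\varepsilon)^2+\sum_i(\hat w_i\hat\varepsilon_i-w_i\varepsilon_i)^2\,\Big|\,Z\Big]\le 7\Lambda\Gamma .
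\]

To bound \(\Lambda\) and \(\Gamma\), the only spectral information needed is a lower bound on \(M\). It follows from Hansen's condition on the regressors.

**Assumption 1.** For some \(4\le q\le\infty\), with \(\kappa=\zeta_K^{2q/(q-2)}\):

1. \(\|x_i\|_q\le\zeta_K\).
2. \(n^{-1}\kappa\,(\log 2K)^{(q-4)/(q-2)}\to0\).

Hansen assumes \(\|x_{Ki}\|_q/\lambda_{\min}(Q_K)^{1/2}\le\zeta_K\), which implies part 1. Since \(\mathbb E\|x_i\|^2=K\), Assumption 1 gives
\[
1\le\zeta_K^2\le\kappa=o(n). \tag{3}
\]

**Theorem 2.** *Under Assumption 1, the event \(\mathcal E=\{\lambda_{\min}(M)\ge1/2\}\) has probability tending to one.*

## 4 Assumptions

The errors satisfy one of two sets of conditions, numbered as in Hansen (2016).

**Assumption 2.** For some \(2<t<\infty\) and \(2\le p\le\infty\) with \(1/q+1/t<1/2\) and \(1/q+1/p\le1/2\):

1. \(\|e_i\|_t\le D<\infty\).
2. \(\zeta_K=o(n^{1/2-1/q-1/t})\).
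3. For some \(\beta_K^*\), the error \(r_i^*=g(z_i)-x_{Ki}'\beta_K^*\) satisfies \(\|r_i^*\|_p\le\delta_K\).
4. \(\zeta_K\delta_K=o(n^{1/2-1/q-1/p})\).
5. \(\zeta_K^2\delta_K=o(n^{1/2-2/q})\).
6. \(a_K\) has rank \(d\), and \(V\succeq C\,a_K'Q_K^{-1}a_K\) for a constant \(C>0\).

**Assumption 3.** Parts 3–6 of Assumption 2 hold, and as \(B\to\infty\),
\[
\omega(B)=\sup_z\mathbb E\big[e_i^21(e_i^2>B)\mid z_i=z\big]\to0 .
\]

Hansen writes the rates using \(1/\lambda_1=1/q+1/t\) and \(1/\lambda_2=1/q+1/p\). In that notation, parts 2, 4 and 5 say
\[
\frac{\zeta_K^{2\lambda_1/(\lambda_1-2)}}{n}\to0,\qquad
\frac{\zeta_K^2\delta_K^2}{n^{(\lambda_2-2)/\lambda_2}}\to0,\qquad
\frac{\zeta_K^4\delta_K^2}{n^{(q-4)/q}}\to0 .
\]
These are exactly the rates he uses for the Lindeberg condition, in his (40), (47) and (48). His remainder bounds (58) and (65) use the first and third with \(n\) replaced by \(n/\log 2K\). Those versions imply ours, and we do not need the logarithms.

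The displays for these three rates are corrupted in our copy of his manuscript, so we have taken them from his proofs. In particular, the exponent in part 5 appears there as \((q-4)/4\), while his proofs use \((q-4)/q\). Section 10 shows that the theorem would be false with \((q-4)/4\).

## 5 Distribution Theory

We begin with the sums that have no hats.

**Theorem 3.** *If Assumption 1 holds together with Assumption 2 or 3, then \(W'\varepsilon\to_dN(0,I_d)\) and \(U'U\to_pI_d\).*

The next two statements are the main result. Theorem 4 is Hansen's Theorems 6 and 7, and Theorem 5 is his Theorem 8.

**Theorem 4.** *If Assumption 1 holds together with Assumption 2 or 3, then*
\[
\sqrt n\,V^{-1/2}a_K'(\hat\beta_K-\beta_K)=\sqrt n\,V^{-1/2}\big(\hat\theta_K-\theta+a(r_K)\big)\to_dN(0,I_d).
\]

**Theorem 5.** *Under the same conditions, \(V^{-1/2}\hat VV^{-1/2}\to_pI_d\) and*
\[
\sqrt n\,\hat V^{-1/2}a_K'(\hat\beta_K-\beta_K)=\sqrt n\,\hat V^{-1/2}\big(\hat\theta_K-\theta+a(r_K)\big)\to_dN(0,I_d).
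\]

The inverses exist with probability tending to one, and the statistics may be defined arbitrarily otherwise. In the proofs we write \(\zeta=\zeta_K\) and \(\delta=\delta_K\).

## 6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Condition on \(Z\). The \(\varepsilon_i\) are then independent, with means \(r_i\) and variances \(\sigma_i^2\). The \(i\)th column \(P_i\) of \(P\) has \(\|P_i\|^2=h_i\). If \(c=Pc\), then \(c_i=P_i'c\) and \(c'r=c'Pr\), so
\[
c_i^2\le h_i\|c\|^2,\qquad (c'r)^2\le\|Pr\|^2\|c\|^2 .
\]
Hence
\[
\mathbb E\big[(c'\varepsilon)^2\mid Z\big]=\sum_ic_i^2\sigma_i^2+(c'r)^2\le\Gamma\|c\|^2, \tag{4}
\]
\[
\mathbb E\Big[\sum_ic_i^2\varepsilon_i^2\,\Big|\,Z\Big]=\sum_ic_i^2\sigma_i^2+\sum_ic_i^2r_i^2\le\Gamma\|c\|^2. \tag{5}
\]
Put \(v=\hat w-w\), so that
\[
\hat w_i\hat\varepsilon_i-w_i\varepsilon_i=v_i\varepsilon_i-\hat w_i\,P_i'\varepsilon .
\]
Apply (4) and (5) with \(c=v\), and (4) with \(c=P_i\). The expectation in the theorem is at most
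\[
\Gamma\Big(3\|v\|^2+2\sum_ih_i\hat w_i^2\Big)\le\Gamma\Big(7\|v\|^2+4\sum_ih_iw_i^2\Big)\le7\Lambda\Gamma,
\]
because \(h_i\hat w_i^2\le2v_i^2+2h_iw_i^2\). ∎

**Proof of Theorem 2.** Fix \(c\ge1\) and put \(m=64c\log 2K\). Split \(x_ix_i'=L_i+H_i\), where \(L_i=x_ix_i'1(\|x_i\|^2\le n/m)\). Then \(I_K-M=L+H\), with
\[
L=\frac1n\sum_i(\mathbb EL_i-L_i),\qquad H=\frac1n\sum_i(\mathbb EH_i-H_i).
\]
If \(q=\infty\), Assumption 1 gives \(H=0\) for large \(n\). Otherwise it gives
\[
\mathbb E\|H\|_F^2\le\frac1n\mathbb E\|x_i\|^41\big(\|x_i\|^2>n/m\big)
\le\frac{\zeta^q}{n}\Big(\frac mn\Big)^{(q-4)/2}
=\Big(\frac{\kappa\,m^{(q-4)/(q-2)}}{n}\Big)^{(q-2)/2}\to0 .
\]

The matrices \(B_i=\frac m{8n}(\mathbb EL_i-L_i)\) have mean zero and norm at most one. They satisfy \(\mathbb EB_i^2\preceq\frac m{64n}I_K\), since \(\mathbb EL_i^2\preceq\frac nmI_K\). As \(e^s\le1+s+s^2\) on \([-1,1]\), we get \(\mathbb Ee^{B_i}\preceq e^{m/(64n)}I_K\).

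The inequality of Golden (1965) and Thompson (1965) states that \(\operatorname{tr}e^{S+B}\le\operatorname{tr}(e^Se^B)\) for symmetric \(S\) and \(B\). Using it to remove one independent summand at a time gives \(\mathbb E\operatorname{tr}\exp(\sum_iB_i)\le Ke^{m/64}\). Since \(\sum_iB_i=mL/8\), Markov's inequality yields
\[
\mathbb P\big(\lambda_{\max}(L)\ge1/4\big)\le Ke^{m/64-m/32}=K(2K)^{-c}\le2^{-c}.
\]
Thus \(\limsup\mathbb P(\lambda_{\min}(M)<1/2)\le2^{-c}\), and \(c\) is arbitrary. ∎

## 7 Proof of Theorem 3

We first record three bounds on population quantities.

**Lemma 1.** *Under the conditions of Theorem 3:*

1. \(\|A\|^2\le1/C\).
2. \(\mathbb E\|x_i\|^2(x_i'b)^2\le\kappa\|b\|^2\) *for all* \(b\in\mathbb R^K\).
3. \(|r_i|\le|r_i^*|+\delta\|x_i\|\) *and* \(\mathbb E\|x_i\|^2r_i^2\le4\kappa\delta^2\).

**Proof.** Part 1 follows from Assumption 2.6, since \(A'A=V^{-1/2}a_K'Q_K^{-1}a_KV^{-1/2}\).

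For part 2 take \(\|b\|=1\). Then \((x_i'b)^2\) has mean one and so is the density of a probability measure. Since \(q-2\ge2\), Liapunov's inequality under that measure gives
\[
\mathbb E(x_i'b)^2\|x_i\|^2\le\big(\mathbb E(x_i'b)^2\|x_i\|^{q-2}\big)^{2/(q-2)}\le\zeta^{2q/(q-2)} .
\]
For \(q=\infty\) the bound is immediate.

For part 3, note that \(r_i^*-r_i\) is linear in \(x_i\), say \(x_i'b\), and is orthogonal to \(r_i\). Hence \(\|b\|\le\|r_i^*\|_2\le\delta\), which gives the first claim. By Hölder's inequality, part 2 and (3),
\[
\mathbb E\|x_i\|^2(r_i^*-x_i'b)^2\le2\zeta^2\delta^2+2\kappa\delta^2\le4\kappa\delta^2. \qquad ∎
\]

**Proof of Theorem 3.** Say that a sequence \(\xi=\xi_n\ge0\) is *Lindeberg* if \(\mathbb E\xi^21(\xi>\eta\sqrt n)\to0\) for every \(\eta>0\). This property passes to smaller sequences, constant multiples and finite maxima, and hence to finite sums. It holds whenever
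\[
\|\xi\|_s=o(n^{1/2-1/s})\quad\text{for some }2\le s\le\infty. \tag{6}
\]
Indeed, the expectation is at most \(\mathbb E\xi^s/(\eta\sqrt n)^{s-2}\) for finite \(s\), and is eventually zero for \(s=\infty\).

By Lemma 1,
\[
\|u_i\|\le\|A'x_i\|\,|e_i|+C^{-1/2}\|x_i\|\,|r_i^*|+C^{-1/2}\delta\|x_i\|^2 .
\]
By Hölder's inequality, Assumptions 2.2, 2.4 and 2.5 give (6) for these three terms, with \(1/s\) equal to \(1/q+1/t\), \(1/q+1/p\) and \(2/q\) respectively.

Under Assumption 3 only the first term, \(\xi=\|A'x_i\|\,|e_i|\), needs a different bound. Splitting on whether \(e_i^2>B\) and using Lemma 1,
\[
\mathbb E\xi^21(\xi>\eta\sqrt n)\le\omega(B)\,\mathbb E\|A'x_i\|^2+\frac{B^2\,\mathbb E\|A'x_i\|^4}{\eta^2n}
\le\frac{d\,\omega(B)}C+\frac{B^2d\,\kappa}{C^2\eta^2n}.
\]
Let \(n\to\infty\) and then \(B\to\infty\).

In both cases \(\|u_i\|\) is Lindeberg, so the Lindeberg central limit theorem gives \(W'\varepsilon\to_dN(0,I_d)\). For the second claim, split \(u_iu_i'\) at \(\|u_i\|=\eta\sqrt n\). Bounding the lower part in \(L^2\) and the upper part in \(L^1\) gives
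\[
\mathbb E\|U'U-I_d\|_F\le\eta\sqrt d+2\,\mathbb E\|u_i\|^21\big(\|u_i\|>\eta\sqrt n\big).
\]
Let \(n\to\infty\) and then \(\eta\to0\). ∎

## 8 Proof of Theorem 4

Let \(\alpha\), \(w\) and \(\hat w\) be corresponding columns of \(A\), \(W\) and \(\hat W\). We apply Theorem 1 on the event \(\mathcal E\), which depends only on \(Z\). On this event \(M^{-1}\preceq2I_K\), so
\[
\|\hat w-w\|^2=\|M^{-1/2}(M-I_K)\alpha\|^2\le2\|(M-I_K)\alpha\|^2,\qquad
\|Pr\|^2\le\frac2n\|X'r\|^2,\qquad h_i\le\frac2n\|x_i\|^2 .
\]
Both \((M-I_K)\alpha\) and \(X'r\) are sums of iid mean-zero vectors. Taking expectations and using Lemma 1,
\[
\mathbb E\big[1_{\mathcal E}\Lambda\big]\le\frac4n\,\mathbb E\|x_i\|^2(x_i'\alpha)^2\le\frac{4\kappa}{Cn},\qquad
\mathbb E\big[1_{\mathcal E}(\Gamma-\bar\sigma^2)\big]\le4\,\mathbb E\|x_i\|^2r_i^2\le16\kappa\delta^2 .
\]
Therefore
\[
1_{\mathcal E}\Lambda\Gamma=O_p(1)\Big(\frac{\kappa\bar\sigma^2}n+\frac{\kappa^2\delta^2}n\Big). \tag{7}
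\]

By (3), \(\kappa=\zeta^2\kappa^{2/q}\le\zeta^2n^{2/q}\) for large \(n\). So \(\kappa^2\delta^2/n\le\zeta^4\delta^2n^{4/q-1}\to0\) by Assumption 2.5.

Under Assumption 2, Jensen's inequality gives \(\mathbb E\bar\sigma^t\le n\mathbb E\sigma_i^t\le nD^t\). Hence \(\kappa\bar\sigma^2/n=O_p(\zeta^2n^{2/q+2/t-1})=o_p(1)\) by Assumption 2.2. Under Assumption 3, \(\bar\sigma^2\le B+\omega(B)<\infty\) for a fixed large \(B\), and \(\kappa\bar\sigma^2/n\to0\) by (3). In both cases (7) is \(o_p(1)\).

Let \(R\) be the quantity inside the expectation in Theorem 1. The conditional Markov inequality, Theorem 2 and bounded convergence give, for every \(\eta>0\),
\[
\mathbb P(R>\eta)\le\mathbb P(\mathcal E^c)+\mathbb E\big[1_{\mathcal E}\min(1,7\Lambda\Gamma/\eta)\big]\to0 .
\]
Summing over the \(d\) columns,
\[
\|\hat W'\varepsilon-W'\varepsilon\|^2+\|\hat U-U\|_F^2\to_p0. \tag{8}
\]
Theorem 4 follows from (1), (2), (8) and Theorem 3. ∎

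## 9 Covariance Matrix Estimation

**Proof of Theorem 5.** By Theorem 3, \(U'U\to_pI_d\), so \(\|U\|=O_p(1)\). Then (2) and (8) give
\[
G=V^{-1/2}\hat VV^{-1/2}=\hat U'\hat U\to_pI_d .
\]
By Theorem 4 and Slutsky's theorem, it remains to show that \(T=\hat V^{-1/2}V^{1/2}\to_pI_d\). If \(d=1\), then \(T=G^{-1/2}\) and we are done.

For general \(d\), we have \(T'T=G^{-1}\) and \(TG=\hat V^{1/2}V^{-1/2}\). Let \(\phi\) and \(\psi\) be eigenvectors of \(\hat V\) and \(V\), with eigenvalues \(\mu\) and \(\nu\), and put \(s=\sqrt{\nu/\mu}\). Then
\[
\phi'(T-I_d)\psi=(s-1)\,\phi'\psi,\qquad \phi'(T-TG)\psi=(s-1/s)\,\phi'\psi .
\]
Since \(|s-1|\le|s-1/s|\), summing squares over two orthonormal eigenbases gives
\[
\|T-I_d\|_F\le\|T(I_d-G)\|_F\le\|G^{-1}\|^{1/2}\|G-I_d\|_F\to_p0 . \qquad ∎
\]

The last step is a relative perturbation bound for the matrix square root, of the kind studied by Mathias (1997). Hansen uses \(T=G^{-1/2}\) at this point for all \(d\), an identity which requires \(V\) and \(\hat V\) to commute.

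## 10 The Exponent in Assumption 2.5

The following example supports the reading of Assumption 2.5 adopted in Section 4, and is not used in the proofs. It exhibits the known bias of order \(K/n\) under misspecification (see Chang, Kuchibhotla and Rinaldo, 2023).

Let \(z=(\tau,\rho)\), where \(\tau\) is uniform on \([0,1]\) and \(\rho\) is an independent fair sign. Put \(\xi=(3-\rho)/2\) and \(y=\rho/\xi\). Divide \([0,1]\) into \(K=\lfloor n^{2/3}\rfloor\) equal cells. Let the \(j\)th regressor be \(\sqrt K\xi\) if \(\tau\) is in cell \(j\) and zero otherwise, and let \(a(f)=\mathbb E[\xi f(z)]/\mathbb E\xi^2\).

Then \(a_K=K^{-1/2}(1,\dots,1)'\), \(Q_K=\frac52I_K\), \(\beta_K=0\), \(e_i=0\) and \(V=4/25\). Take \(\zeta_K=2\sqrt K\), \(\delta_K=1\) and \(q=p=t=100\). Assumptions 1 and 2 hold except for part 2.5, and \(\zeta_K^4\delta_K^2(n^{-1}\log 2K)^{(q-4)/4}\to0\).

Let \(N_j\) be the count and \(\bar\rho_j\) the average sign in cell \(j\). Since \(\xi^2=(5-3\rho)/2\),
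\[
a_K'\hat\beta_K=\frac1K\sum_j\frac{2\bar\rho_j}{5-3\bar\rho_j}\ge\frac2{5K}\sum_j\bar\rho_j+\frac3{20K}\sum_j\bar\rho_j^2 .
\]
By Chernoff's bound, all \(N_j\) lie in \([n/(2K),2n/K]\) with probability tending to one. Given such counts, Chebyshev's inequality shows that \(K^{-1}\sum_j\bar\rho_j=O_p(n^{-1/2})\) and \(K^{-1}\sum_jN_j\bar\rho_j^2\to_p1\). The last term in the display is therefore at least of order \(K/n\), and \(\sqrt n\,a_K'(\hat\beta_K-\beta_K)\to_p\infty\).
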